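# Truncated Gossip: Sharp Error Bounds for Decentralized PCA by Consensus and Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip PCA is one of the simplest ways to run principal component analysis (PCA) without a server. Each agent keeps a rank-$r$ sketch of a covariance matrix, averages it with the sketches it receives, and restores the rank by truncated singular value decomposition (TSVD). The method is known to be exact when the pooled data have rank at most $r$. For general data, every merge discards information, and the available error bounds grow with the number of merges. This work determines the worst-case accumulated error. For all data and after any number of rounds, the discarded covariance has spectral norm at most $25L\cdot\mathrm{OPT}_k/(r+1-k)$. Here $\mathrm{OPT}_k$ is the optimal rank-$k$ PCA cost, and $L$ counts the merges that a piece of data can undergo while the network mixes once. The bound covers directed, time-varying and asynchronous communication, needs no eigengap, and is tight up to a constant, already on rings. On a fixed network with mixing time $t_{\rm mix}$, sketch rank $\Theta(k\,t_{\rm mix}/\varepsilon)$ is therefore sufficient for $(1+\varepsilon)$-optimal PCA, and necessary in the worst case when $k\ge2$. The proof applies the consensus interference of decentralized low-rank adaptation to the retained and discarded parts of a TSVD.

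## 1 Introduction

Large-scale PCA is often computed by merging and truncating. Blocks of data are compressed to a few singular vectors, the compressed blocks are combined, and the result is compressed again [3–8]. No step size, random initialization or second pass over the data is required. On a tree the number of merges is finite, so their errors can be added up.

A decentralized network has no root and no last merge. Fellus, Picard and Gosselin [2] proposed to truncate inside a gossip protocol, so that sketches circulate until the agents agree. They proved agreement with centralized PCA under a low-rank assumption on the data, and supported the general case by experiments. The tree analyses do not fill this gap, because gossip truncates the same data indefinitely. Nor does truncation stop once the network has mixed: it can continue for $\Omega(r)$ mixing times (Section 5). This leaves the following problem:

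*Does gossip PCA stay close to centralized PCA on arbitrary data, however long it runs, and how large must its sketches be?*

**Contributions.** We answer both parts using an idea from DeCAF [1], a method for decentralized fine-tuning. DeCAF averages products of low-rank factors and then refactorizes by TSVD. Its analysis centers on *model consensus interference*, the difference between an average of products and a product of averages. Gossip PCA performs the same two steps. We apply the interference to a different pair of factors, namely the part that TSVD discards and the part that it keeps. Their product is zero at every agent, so the product of their network totals consists of interference alone. This identity controls all truncations at once.

Our results are as follows, and Table 1 compares them with earlier analyses.

1. We bound the total truncation error independently of the number of rounds, the dimension and the eigengaps (Theorem 1). We deduce a relative-error guarantee at every agent (Theorem 2) and linear convergence (Proposition 1).
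2. For asynchronous sum-weight gossip among $N$ agents, the type of protocol used in [2], sketch rank $O\big((k/\varepsilon)\log(Nk/\varepsilon)\big)$ suffices (Corollary 2).
3. We prove matching lower bounds for fixed networks (Theorem 3).

**Table 1.** Guarantees for merging by TSVD. $q$: tree depth; $L$: mixing depth (Assumption 1).

| Work | Communication | Guarantee | Bounded over unlimited rounds |
|---|---|---|---|
| Liang et al. [4] | one merge | $1+\varepsilon$ with $r=O(k/\varepsilon)$ | N/A |
| Iwen and Ong [5] | tree | factor exponential in $q$ | ✗ |
| HAPOD [7], FedRAN [8] | tree or server | sum of local errors | ✗ |
| DeCAF [1] | gossip | error of one truncation | ✗ |
| Fellus et al. [2] | gossip | exact on low-rank data | on low-rank data only |
| **This work** | gossip | $1+O\big(Lk/(r+1-k)\big)$ | ✓ |

## 2 Related Works

**Merging low-rank models.** Merging truncated eigendecompositions goes back at least to [3]. The hierarchical analysis of [5] is also used in federated PCA [6], while [7, 8] express the final error through the local residuals. In a stream, plain truncation can fail on adversarial orders [10]. Frequent Directions [9] prevents this by also shrinking the retained eigenvalues. Its analysis extends to arbitrary merges and gives error $\mathrm{OPT}_k/(r+1-k)$, which we take as our benchmark. That analysis depends on the shrinkage and does not apply to TSVD. Our results show that omitting the shrinkage costs a factor $\Theta(L)$ in the worst case.

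**Decentralized PCA.** Another line of work runs power iterations and uses gossip for the matrix products [12–14]. These methods reach arbitrary accuracy, but revisit the local data in every iteration. We use the sum-weight formalism of [11] and the separation distance of Markov chains [17]. Our lower bound adapts the twisted states that obstruct synchronization on circles and other manifolds [15, 16]. We know of no earlier relative-error bound for gossip with TSVD on general data that is uniform in the number of rounds.

## 3 Preliminaries and Problem Formulation

**PCA.** Agent $i\in\{1,\dots,N\}$ holds a positive semidefinite (PSD) matrix $C_i\in\math.R^{d\times d}$, such as the Gram matrix of its data. Let $C=\sum_iC_i$ and fix $1\le k\le r<d$. The cost of a rank-$k$ orthogonal projector $P$ is $\mathrm{cost}(P)=\operatorname{tr}((I-P)C)$. Its minimum,

$$\mathrm{OPT}_k=\sum_{l>k}\lambda_l(C),$$

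is attained by a top-$k$ eigenprojector $P_*$. We write $\|\cdot\|$ for the spectral norm and set

$$\delta=\frac{\mathrm{OPT}_k}{r+1-k}.$$

The TSVD operator $\mathcal T$ keeps the $r$ largest eigenpairs of a PSD matrix, with ties broken arbitrarily.

**Problem Formulation.** A *schedule* is a sequence $\Pi_0,\Pi_1,\dots$ of nonnegative $N\times N$ matrices with unit column sums and no zero rows. In round $t$, agent $j$ passes the fraction $(\Pi_t)_{ij}$ of its sketch to agent $i$. Define

$$\Pi^{t,s}=\Pi_{t-1}\cdots\Pi_s,\qquad \Pi^{s,s}=I,\qquad w^t=\Pi^{t,0}w^0,\qquad w^0=\mathbf 1/N.$$

For doubly stochastic schedules, $w_i^t=1/N$.

A *site* is a pair $a=(i,t)$. It is *merging* if $t=0$ or if row $i$ of $\Pi_{t-1}$ has at least two nonzero entries. A *path* is a sequence of sites at consecutive times, joined by positive entries of the schedule. We seek to compare each agent's output with $P_*$ for arbitrary inputs $C_1,\dots,C_N$.

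## 4 Main Results

All proofs appear in Appendix A.

**Gossip PCA.** Algorithm 1 states the method. Sketches are stored and transmitted as $d\times r$ factors.

> **Algorithm 1: Gossip PCA**
>
> **Input:** $M_i^0=C_i$, rank $r$, schedule $(\Pi_t)$.
>
> For $t=0,1,\dots$ and each agent $i$:
>
> 1. Factorization: $S_i^t=\mathcal T(M_i^t)$.
> 2. Consensus: $M_i^{t+1}=\sum_j(\Pi_t)_{ij}S_j^t$ and $w_i^{t+1}=\sum_j(\Pi_t)_{ij}w_j^t$.
>
> **Output at time $t$:** the estimate $S_i^t/w_i^t$ of $C$, and a top-$k$ eigenprojector $P_i^t$ of it.

Let $D_i^t=M_i^t-S_i^t\succeq0$ be the discarded part, and let $Z_t=\sum_iM_i^t$ be the covariance that the network still holds. Then

$$Z_t=C-\sum_{s<t}\sum_iD_i^s .$$

**Assumption 1.** There are integers $T,L\ge1$ such that, for every $s\ge0$:

1. $\Pi^{s+T,s}_{ij}\ge w_i^{s+T}/2$ for all $i,j$;
2. every path on the times $s,\dots,s+T-1$ contains at most $L$ merging sites.

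Part 1 says that the network mixes within $T$ rounds. Part 2 always holds with $L=T$, but $L$ can be much smaller when few agents are active in each round. We call $L$ the *mixing depth*. The assumption does not involve the data.

**Lemma 1.** *There is $y^0\in\mathbb R_+^N$ with $\sum_iy_i^0=\delta$ such that $y^t=\Pi^{t,0}y^0$ satisfies $\|D_i^t\|\le y_i^t$ at every site. At non-merging sites, $D_i^t=0$.*

Adding these bounds gives $\|C-Z_n\|\le n\delta$, which becomes vacuous as $n$ grows. To do better, we use a weighted form of the quantity in [1, Definition 1].

**Definition 1** (Consensus Interference). For matrices $U_i,V_i$ and a positive probability vector $w$, the interference is

$$\Big(\sum_iU_i\Big)\Big(\sum_iV_i\Big)-\sum_i\frac{U_iV_i}{w_i}.$$

Since $D_i^tS_i^t=0$, the interference of the discarded and retained parts is

$$\Big(\sum_iD_i^t\Big)Z_{t+1}=\sum_i\frac{1}{w_i^t}\,D_i^t\big(w_i^tZ_{t+1}-S_i^t\big).\tag{1}$$

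Summed over time, the left side is essentially at least quadratic in the total loss. The right side involves only the disagreement between agents. That disagreement comes from the inputs and from earlier truncations, and the network forgets both geometrically. Comparing the two sides gives our main result.

**Theorem 1.** *Let Assumption 1 hold. For all PSD inputs and all $n\ge0$,*

$$0\preceq C-Z_n\preceq\frac{25L\cdot\mathrm{OPT}_k}{r+1-k}\,I .$$

The proof uses $\delta$ only through Lemma 1. For similar agents, with $C_i\preceq\kappa C/N$, that lemma also holds with $\kappa\lambda_{r+1}(C)$ in place of $\delta$. In that case $\|C-Z_n\|\le25L\kappa\lambda_{r+1}(C)$.

We next pass from the network total to individual agents.

**Theorem 2.** *Let Assumption 1 hold. Put $m=\lfloor t/T\rfloor$ and $\eta=(m+1)2^{-m}/w_i^t$. If $\eta\le1/2$, then*

$$(1-\eta)C-30L\delta I\preceq S_i^t/w_i^t\preceq(1+\eta)C,$$

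$$\mathrm{cost}(P_i^t)\le\Big(1+4\eta+\frac{60Lk}{r+1-k}\Big)\mathrm{OPT}_k .$$

**Proposition 1.** *Let Assumption 1 hold, and let $\tau_t=\sum_{l>r}\lambda_l(Z_t)$. Then $\tau_{t+208rLT}\le\tau_t/2$ for every $t$. Consequently, $Z_t$ converges linearly to a matrix $Z_\infty$ of rank at most $r$, and $S_i^t-w_i^tZ_\infty$ converges linearly to zero for every $i$.*

**Fixed and asynchronous networks.** For a symmetric stochastic matrix $\Pi$, let $t_{\rm mix}$ be the least $t\ge1$ such that every row of $\Pi^t$ is within total variation distance $1/4$ of uniform. Below, $c$ denotes an absolute constant.

**Corollary 1.** *Let $\Pi_t=\Pi$ with $t_{\rm mix}<\infty$, let $\varepsilon\in(0,1]$, and let $r\ge k+480\,k\,t_{\rm mix}/\varepsilon$. Then $\mathrm{cost}(P_i^t)\le(1+\varepsilon)\mathrm{OPT}_k$ for every agent and every $t\ge c\,t_{\rm mix}\log(2N/\varepsilon)$.*

In *asynchronous sum-weight gossip*, each round independently draws a uniformly random ordered pair of distinct agents. The first sends half of its sketch and weight to the second.

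**Corollary 2.** *Consider this protocol with $N\ge2$. Let $\varepsilon,\zeta\in(0,1/2]$ and $x_0=\log(Nr/(\varepsilon\zeta))$. With probability at least $1-\zeta$, we have $\|C-Z_n\|\le c\,x_0\delta$ for all $n$ simultaneously. For each fixed $t\ge cNx_0$, with probability at least $1-\zeta$, every agent satisfies*

$$\mathrm{cost}(P_i^t)\le\Big(1+\varepsilon+\frac{c\,x_0k}{r+1-k}\Big)\mathrm{OPT}_k .$$

**Tightness.** The dependence on the network cannot be removed.

**Theorem 3.** *Let $\Pi_t=\Pi$ be a symmetric circulant stochastic matrix with an eigenvalue $1-\gamma$, where $0<\gamma\le1/4$. Let $2\le k\le r$ and $d\ge r+\lfloor k/2\rfloor$.*

1. *For some inputs, $\lim_n\|C-Z_n\|=\delta/(2\gamma)>0$.*
2. *For some inputs, $\mathrm{cost}(P_i^t)\ge\big(1+k/(12\gamma r)\big)\mathrm{OPT}_k>0$ for all $i$ and $t$.*

On the ring with weights $1/3$, both $1/\gamma$ and $t_{\rm mix}$ are $\Theta(N^2)$. Thus Theorem 1 is tight there up to a constant, for all $2\le k\le r$. The sketch rank that guarantees $(1+\varepsilon)$-optimal PCA on large rings, in every dimension, is $\Theta(kN^2/\varepsilon)$.

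## 5 Numerical Results

The values in this section come from closed-form solutions. We ran no simulations.

**Rings.** For weights $1/3$, we have $\gamma=\frac43\sin^2(\pi/N)$. With $k=r=2$, the instance of Theorem 3 has cost ratio exactly $1/(2\gamma)$. This is approximately $3.9$, $15.3$ and $60.9$ for $10$, $20$ and $40$ agents.

**Truncation after mixing.** Take $k=r$ and $N=d=r+1$, with

$$C_i=I-e_ie_i^\top,\qquad \Pi=\tfrac12\big(I+\mathbf 1\mathbf 1^\top/N\big).$$

Then $T=L=1$ and $\delta=r$. Agent $i$ discards the direction $e_i$ in every round, so $S_i^t=(1-\frac1{2N})^tC_i$. Convergence takes $\Omega(r)$ mixing times. The norms of the discarded matrices add up to $(r+1)\delta$, whereas their sum has norm $\delta$. Theorem 1 therefore cannot be proved by adding the errors of individual merges.

**Limitations.** The analysis uses positive semidefiniteness and does not cover signed updates. The lower bounds require $k\ge2$ and concern worst-case data. They do not show that the cost factor in Theorem 2 is tight when $r<2k$, or that the logarithm in Corollary 2 is necessary. We characterize an existing method and claim no communication advantage over [9, 13, 14].

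## 6 Conclusions and Broader Impact

Gossip PCA has bounded relative error on all data, however long it runs. In the worst case, its covariance error is the Frequent Directions bound multiplied by the mixing depth, up to constants. In practice, this means that plain truncation is safe on rapidly mixing networks with modest oversampling. On slowly mixing networks with heterogeneous data it can erase the leading components, and shrinkage is preferable.

## Appendix A Additional Analysis

We index quantities by sites $a=(i,t)$ and $b=(j,s)$, and write $|a|=t$. Let $\chi_a$ be $1$ at merging sites and $0$ elsewhere. For $s\le t$, put

$$\pi_{ab}=\Pi^{t,s}_{ij},\qquad q_{ab}=\pi_{ab}-w_a .$$

Both are zero for $s>t$. Unrolling Algorithm 1 gives

$$S_a=A_a-B_a,\qquad A_a=\sum_j\pi_{a,(j,0)}C_j,\qquad B_a=\sum_b\pi_{ab}D_b\succeq0.\tag{2}$$

Thus $A_a$ is what the agent would hold without truncation. Throughout, $\theta=L\delta$.

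### A.1 Proof for Lemma 1

Set $y_a=\operatorname{tr}((I-P_*)A_a)/(r+1-k)$. Then $y^t=\Pi^{t,0}y^0$ and $\sum_iy_i^0=\delta$. Since $\pi_{aa}=1$, (2) gives $M_a=S_a+D_a\preceq A_a$. By monotonicity of eigenvalues and Ky Fan's principle,

$$\|D_a\|=\lambda_{r+1}(M_a)\le\lambda_{r+1}(A_a)\le\frac{\sum_{l>k}\lambda_l(A_a)}{r+1-k}\le y_a .$$

At a non-merging site, $M_a$ is a multiple of a matrix of rank at most $r$, so $D_a=0$.

If $C_j\preceq\kappa C/N$ for all $j$, then $A_a\preceq\kappa w_aC$. In that case $y_a=\kappa\lambda_{r+1}(C)w_a$ is also a valid choice. ∎

### A.2 Properties of the schedule

On an interval of times, a *flow* is a nonnegative family $f$ with $f^{t+1}=\Pi_tf^t$. A *co-flow* is a nonnegative family $g$ with $g^t=\Pi_t^\top g^{t+1}$. The pairing $\langle g,f\rangle=\sum_ig_i^tf_i^t$ does not depend on $t$. The weights $w$ form a flow, and nonnegative constants are co-flows.

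Expand $\langle g,f\rangle$ as a sum of nonnegative terms indexed by the paths across the interval. Then $g_af_a$ is the part of this sum from paths through $a$. On an interval of at most $T$ times, part 2 of Assumption 1 therefore gives

$$\sum_a\chi_ag_af_a\le L\langle g,f\rangle.\tag{3}$$

**Lemma 2.** *Let $s\le t$ and $m=\lfloor(t-s)/T\rfloor$. Then*

$$\Pi^{t,s}=(1-2^{-m})w^t\mathbf 1^\top+2^{-m}R^{t,s},\tag{4}$$

*where $R^{t,s}$ is nonnegative, has unit column sums, and maps $w^s$ to $w^t$. Moreover,*

$$|q_{ab}|\le2^{-m},\qquad\sum_a\chi_a|q_{ab}|\le4L,\qquad\sum_b\chi_b|q_{ab}|w_b\le4Lw_a.\tag{5}$$

*Proof.* Define $R^{t,s}$ by (4). Its column sums and its action on $w^s$ follow from those of $\Pi^{t,s}$. For $m=0$ it is nonnegative.

Suppose it is nonnegative at $t=s+mT$. Multiply (4) on the left by $\Pi^{t+T,t}$, which is entrywise at least $w^{t+T}\mathbf 1^\top/2$. This gives

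$$\Pi^{t+T,s}\ge(1-2^{-m}+2^{-m-1})\,w^{t+T}\mathbf 1^\top,$$

which is nonnegativity for $m+1$. Multiplying by fewer than $T$ further factors preserves the form (4), and this covers the remaining times.

Write $R_{ab}=R^{t,s}_{ij}$. Then $q_{ab}=2^{-m}(R_{ab}-w_a)$, which proves the first bound in (5).

Fix $b$, and consider the times $t$ with a given value of $m$. On this interval, $a\mapsto R_{ab}$ and $a\mapsto w_a$ are flows of total mass one. By (3), the interval contributes at most $2^{1-m}L$ to the first sum.

Now fix $a$, and consider the times $s$ with a given value of $m$. On this interval, $b\mapsto R_{ab}$ and the constant $w_a$ are co-flows, and each has pairing $w_a$ with $w$. The interval contributes at most $2^{1-m}Lw_a$ to the second sum. Summing over $m\ge0$ proves both bounds. ∎

### A.3 Proof for Theorem 1

**Step 1: splitting the discarded parts.** Let $\mathcal I_m$ be the set of sites with $\lfloor|a|/T\rfloor=m$. For $a=(i,t)\in\mathcal I_m$, (4) gives

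$$A_a=(1-2^{-m})w_aC+2^{-m}H_a,\qquad H_a=\sum_jR^{t,0}_{ij}C_j,\qquad0\preceq H_a\preceq C.\tag{6}$$

Likewise $y_a=y_a'+y_a''$, where

$$y_a'=(1-2^{-m})\delta w_a,\qquad y_a''=2^{-m}(R^{t,0}y^0)_i .$$

Put $D_a'=(y_a'/y_a)D_a$ and $D_a''=(y_a''/y_a)D_a$, both zero if $y_a=0$. On $\mathcal I_m$, $y''$ is a flow of mass $2^{-m}\delta$. Lemma 1 and (3) give

$$\|D_a'\|\le\chi_a\delta w_a,\qquad\sum_{a\in\mathcal I_m}\|D_a''\|\le2^{-m}\theta,\qquad\sum_a\|D_a''\|\le2\theta.\tag{7}$$

Also, $D_a'=0$ on $\mathcal I_0$, and $D_a'S_a=0$ everywhere.

Since $B_a=w_a(C-Z_{t+1})+\sum_bq_{ab}D_b$, the bounds (5) and (7) imply

$$\|B_a\|\le w_a\|C-Z_{t+1}\|+4\theta w_a+\sum_b|q_{ab}|\,\|D_b''\|.\tag{8}$$

Fix $n$, and restrict all sums in this proof to times less than $n$. Let

$$E=\sum_aD_a',\qquad\beta=\|E\|.$$

Then $\|C-Z_n\|\le\beta+2\theta$, so it suffices to show $\beta\le23\theta$. Assume $\beta>0$. Choose a unit vector $v$ with $Ev=\beta v$, and put $\mu=v^\top Cv$. Since $E\preceq C$, we have $\mu\ge\beta$. We bound the accumulated interference

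$$J=\sum_av^\top D_a'Z_{|a|+1}v$$

from both sides.

**Step 2: lower bound.** Let $\bar D_t'$ and $\bar D_t''$ be the sums of $D_a'$ and $D_a''$ over the sites at time $t$. Substituting $Z_{t+1}=C-\sum_{s\le t}(\bar D_s'+\bar D_s'')$ gives

$$J=v^\top ECv-\sum_{s\le t}\langle\bar D_t'v,\bar D_s'v\rangle-\sum_s\Big\langle\sum_{t\ge s}\bar D_t'v,\bar D_s''v\Big\rangle .$$

The first term equals $\beta\mu$. Since $0\preceq\bar D_t'\preceq\delta I$, the double sum in the second term equals

$$\tfrac12\|Ev\|^2+\tfrac12\sum_t\|\bar D_t'v\|^2\le\tfrac12\beta^2+\tfrac12\delta\beta .$$

Every partial sum of the $\bar D_t'$ has norm at most $\beta$, so by (7) the last sum has absolute value at most $2\theta\beta$. Using $\beta\le\mu$ and $\delta\le\theta$, we obtain

$$J\ge\tfrac12\beta\mu-\tfrac52\theta\beta.\tag{9}$$

**Step 3: upper bound.** By (2), the disagreement at $a=(i,t)$ is

$$w_aZ_{t+1}-S_a=\sum_bq_{ab}D_b'+\sum_bq_{ab}D_b''+(w_aC-A_a).$$

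As in (1), multiply on the left by $D_a'/w_a$ and use $D_a'S_a=0$. This writes $J=J_1+J_2+J_3$, with one part for each term on the right.

For $J_1$ we use a weighted Schur test. Put $z_a=v^\top D_a'v$, so that $\sum_az_a=\beta$ and $\|D_a'v\|^2\le\chi_a\delta w_az_a$. Then

$$|v^\top D_a'D_b'v|\le\tfrac{\delta}{2}\,\chi_a\chi_b\,(w_bz_a+w_az_b).$$

The two sums in (5) now give

$$|J_1|\le\frac\delta2\sum_az_a\sum_b\frac{\chi_b|q_{ab}|w_b}{w_a}+\frac\delta2\sum_bz_b\sum_a\chi_a|q_{ab}|\le4\theta\beta.\tag{10}$$

For $J_2$, (5) and (7) give

$$|J_2|\le\delta\sum_b\|D_b''\|\sum_a\chi_a|q_{ab}|\le8\theta^2.\tag{11}$$

Only sites $a\in\mathcal I_m$ with $m\ge1$ contribute to $J_3$. For such a site, let

$$K_a=2^{-m}(w_aC+H_a),\qquad u=D_a'v .$$

By (6), $K_a\preceq A_a$ and $w_aC-A_a=2^{-m}(w_aC-H_a)$. Because $S_au=0$,

$$u^\top K_au\le u^\top A_au=u^\top B_au\le\chi_a(\delta w_a)^2\|B_a\|.$$

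Apply the Cauchy–Schwarz inequality to the PSD forms $w_aC$ and $H_a$, and then to the resulting two-term sum. This yields

$$\frac{|u^\top(w_aC-A_a)v|}{w_a}\le\frac{\sqrt{u^\top K_au\cdot v^\top K_av}}{w_a}\le\chi_a\delta\sqrt{\|B_a\|\,v^\top K_av}.$$

Insert $\|C-Z_{t+1}\|\le\beta+2\theta$ into (8). By (3), (5) and (7),

$$\sum_{a\in\mathcal I_m}\chi_a\|B_a\|\le L(\beta+6\theta)+4L\cdot2\theta=L(\beta+14\theta).$$

On $\mathcal I_m$, the family $v^\top K_av$ is a flow of mass $2^{1-m}\mu$, so

$$\sum_{a\in\mathcal I_m}\chi_av^\top K_av\le2^{1-m}L\mu .$$

Applying Cauchy–Schwarz on each $\mathcal I_m$ gives

$$|J_3|\le\theta\sqrt{\mu(\beta+14\theta)}\sum_{m\ge1}2^{(1-m)/2}\le\tfrac72\,\theta\sqrt{\mu(\beta+14\theta)}.\tag{12}$$

**Step 4: comparison.** Combining (9)–(12),

$$\tfrac12\beta\mu\le\tfrac{13}2\theta\beta+8\theta^2+\tfrac72\theta\sqrt{\mu(\beta+14\theta)}.$$

Divide by $\beta\mu$, use $\mu\ge\beta$, and set $\xi=\theta/\beta$:

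$$\tfrac12\le\tfrac{13}2\xi+8\xi^2+\tfrac72\xi\sqrt{1+14\xi}.$$

The right side increases with $\xi$ and is below $0.491$ at $\xi=1/23$. Hence $\beta<23\theta$. ∎

**Remark 1** (Restarting). The proof works for any positive probability vector $w^0$, and it uses Assumption 1 only for $s<n$. We may therefore start it at any time $t$, with inputs $M_i^t$ and weights $w^t$. Taking $k=r$ gives

$$\|Z_t-Z_n\|\le25L\tau_t,\tag{13}$$

provided Assumption 1 holds for $t\le s<n$.

### A.4 Proof for Theorem 2

We first record the usual conversion from covariance error to projection cost (cf. [9]).

**Lemma 3.** *Suppose $(1-\eta)C\preceq A\preceq(1+\eta)C$ with $0\le\eta\le1/2$, and $0\preceq A-S\preceq\nu I$. Then every top-$k$ eigenprojector $P$ of $S$ satisfies $\mathrm{cost}(P)\le(1+4\eta)\mathrm{OPT}_k+2k\nu$.*

*Proof.* We have

$$\operatorname{tr}(PA)\ge\operatorname{tr}(PS)\ge\operatorname{tr}(P_*S)\ge\operatorname{tr}(P_*A)-k\nu .$$

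Subtracting from $\operatorname{tr}A$ gives $(1-\eta)\,\mathrm{cost}(P)\le(1+\eta)\mathrm{OPT}_k+k\nu$. Divide by $1-\eta$. ∎

Now let $a\in\mathcal I_m$. By (6), $(1-\eta)C\preceq A_a/w_a\preceq(1+\eta)C$. For $b\in\mathcal I_l$ with $l\le m$, (5) gives $|q_{ab}|\le2^{l+1-m}$. Hence, by (7),

$$\sum_b|q_{ab}|\,\|D_b''\|\le2(m+1)2^{-m}\theta=2\eta\theta w_a .$$

Theorem 1 and (8) give $\|B_a\|/w_a\le(25+4+2\eta)\theta\le30\theta$. Both claims follow from (2) and Lemma 3. ∎

### A.5 Proof for Proposition 1

The sequence $Z_t$ decreases in the PSD order, so $\tau_t$ is nonincreasing. Split the trace of $Z_t-Z_n$ between a top-$r$ eigenspace of $Z_t$ and its complement. By (13),

$$\operatorname{tr}(Z_t-Z_n)\le25rL\tau_t+\tau_t\le26rL\tau_t.\tag{14}$$

Next, unroll the algorithm from time $s$ to a site $a$ at time $s+T$. Assumption 1 gives

$$S_a+\sum_{|b|\ge s}\pi_{ab}D_b=\sum_j\pi_{a,(j,s)}M_j^s\succeq\tfrac12w_aZ_s .$$

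Take the trace on $\ker S_a$, which has codimension at most $r$. This yields

$$\sum_{|b|\ge s}\pi_{ab}\operatorname{tr}D_b\ge w_a\tau_s/2 .$$

Summing over the agents gives $\operatorname{tr}(Z_s-Z_{s+T+1})\ge\tau_s/2$.

The interval from $t$ to $n=t+208rLT$ contains $104rL$ disjoint blocks of $T+1$ rounds. Therefore $\operatorname{tr}(Z_t-Z_n)\ge52rL\tau_n$. With (14), this proves $\tau_n\le\tau_t/2$.

The decreasing limit $Z_\infty$ thus has rank at most $r$, and $\|Z_t-Z_\infty\|\le25L\tau_t$ by (13). Finally, unroll from $s=\lfloor t/2\rfloor$ and use (5):

$$\|S_i^t-w_i^tZ_\infty\|\le2^{-\lfloor(t-s)/T\rfloor}\|C\|+2\|Z_s-Z_\infty\|.$$

Both terms decay geometrically. ∎

### A.6 Proof for Corollary 1

We use the standard comparison of separation and total variation [17]. The largest total variation distance between two rows of $\Pi^t$ is submultiplicative in $t$, and it is at most $1/2$ at $t_{\rm mix}$. Any two rows of $W=\Pi^{2t_{\rm mix}}$ are therefore within distance $1/4$. By symmetry and Cauchy–Schwarz,

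$$(W^2)_{ij}=\sum_lW_{il}W_{jl}\ge\frac1N\Big(\sum_l\min\{W_{il},W_{jl}\}\Big)^2\ge\frac9{16N}.$$

Assumption 1 thus holds with $T=L=4t_{\rm mix}$. For the stated $r$ and $t$, both $4\eta$ and $60Lk/(r+1-k)$ are at most $\varepsilon/2$. Apply Theorem 2. ∎

### A.7 Proof for Corollary 2

A random schedule has arbitrarily long bad stretches. We first control one window, with a potential argument in the style of [11], and then work in epochs.

**Lemma 4.** *There are absolute constants $c_1,c_2$ with the following property. Let $x\ge\log(2N)$, $T=\lceil c_1Nx\rceil$ and $L=\lceil c_2x\rceil$. For each $s$, with probability at least $1-e^{-x}$:*

1. *the entries in each row of $\Pi^{s+T,s}$ are positive and within a factor $1+e^{-x}$ of one another;*
2. *every path on the times $s,\dots,s+T$ has at most $L$ merging sites.*

*Proof.* Call an increasing sequence of rounds a *chain* if each round shares an agent with the preceding one. Among $U$ rounds, the expected number of chains of length $h$ is at most

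$$\binom Uh(4/N)^{h-1}\le N\Big(\frac{4eU}{Nh}\Big)^h .$$

For $h=\lceil30U/N+4x\rceil$, this is at most $e^{-3x}$. The rounds that involve a path's current agent form a chain. They account for all of its merging sites, except possibly its first site. Each of these rounds multiplies the weight of the path by at least $1/2$, and other rounds leave the weight unchanged. Taking $U=T$ proves part 2, once $c_1$ is fixed.

For part 1, put $U=2\lceil8Nx\rceil$, and take $c_1$ large enough that $T\ge U$. At time $s+T-U$, some agent holds at least $1/N$ of the first column of $\Pi^{s+T-U,s}$. Condition on the past and follow the paths leaving that agent.

When $l$ agents have been reached, a new one is reached in the next round with probability

$$\frac{l(N-l)}{N(N-1)}\ge\frac{\min\{l,N-l\}}{2N}.$$

The time to reach all agents is thus dominated by a sum of two coupon-collector times, each for $\lfloor N/2\rfloor$ specified coupons out of $2N$. It exceeds $U$ with probability at most $Ne^{-4x}\le e^{-3x}$.

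By the chain bound for these $U$ rounds, each of these paths has weight at least $2^{-O(x)}$. Outside an event of probability $2e^{-3x}$, every entry in the first column of $\Pi^{s+T,s}$ is therefore at least $e^{-c_3x}$. The constant $c_3$ does not depend on $c_1$.

The difference $f$ of two columns has coordinate sum zero. A transfer from $i$ to $j$ changes $\|f\|^2$ by $-f_i^2/2+f_if_j$, whose expectation is at most $-\|f\|^2/(2N)$. Hence $\mathbb E\|f\|^2\le2e^{-T/(2N)}$ after $T$ rounds.

Choose $c_1$ large. By Markov's inequality, all columns are then within $e^{-(c_3+2)x}$ of the first, except with probability $e^{-3x}$. The ratio of two entries in a row is at most

$$\frac{1+e^{-2x}}{1-e^{-2x}}\le1+e^{-x}.$$

The total failure probability is at most $4e^{-3x}\le e^{-x}$. ∎

The weight $w_i^{s+T}$ is a convex combination of the entries in row $i$. The event in Lemma 4 therefore implies both parts of Assumption 1 at $s$.

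**Total loss.** For $j\ge1$, let $x_j=c_4(x_0+\log j)$, and let $T_j,L_j$ be the corresponding parameters from Lemma 4. Divide time into consecutive epochs of lengths

$$n_j=208rL_jT_j\lceil\log_2(2r)\rceil=O(Nr^2x_j^2).$$

For a large absolute constant $c_4$, we have $n_je^{-x_j}\le\zeta/(4j^2)$. Hence, with probability at least $1-\zeta/2$, Assumption 1 holds with $(T_j,L_j)$ at every $s$ in epoch $j$, for all $j$.

On this event, the argument of Section A.5 shows that each epoch divides $\tau$ by at least $2r$. Since $\tau_0\le\mathrm{OPT}_k\le r\delta$, epoch $j\ge2$ starts with $\tau\le2^{1-j}\delta$. Apply Theorem 1 to the first epoch and (13) to the others:

$$\sup_n\|C-Z_n\|\le25\delta\sum_{j\ge1}2^{1-j}L_j=O(x_0\delta).$$

**Local outputs.** Apply Lemma 4 with $x=2x_0$ to the window from $s=t-T$ to $t$. Its failure probability $\eta=e^{-x}$ is at most $\min\{\zeta/2,\varepsilon/4\}$.

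Let $|a|=t$ and $|b|\le s$. Both $\pi_{ab}$ and $w_a$ are convex combinations of the entries in the same row of $\Pi^{t,s}$, so

$$(1-\eta)w_a\le\pi_{ab}\le(1+\eta)w_a .$$

It follows that $(1-\eta)C\preceq A_a/w_a\preceq(1+\eta)C$ and $y_a\le2\delta w_a$.

Split $B_a$ at time $s$. For the later part, use (3) with the flow $y$ and the co-flow $b\mapsto\pi_{ab}$:

$$\|B_a\|\le2w_a\|C-Z_{s+1}\|+\sum_{s<|b|\le t}\chi_b\pi_{ab}y_b\le2w_a\|C-Z_{s+1}\|+Ly_a=O(x_0\delta)\,w_a .$$

Lemma 3 completes the proof. ∎
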